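\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Fluid}{\mathrm{Fluid}}
\newcommand{\Profit}{\mathrm{Profit}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Instance-Optimal Regret-Queue Length Tradeoff in Online Learning\\ for Two-Sided Markets with Arbitrary Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a platform that posts prices to several types of customers and servers and holds those who accept in queues until it can match them. The demand and supply curves are unknown, and the times at which agents visit are arbitrary. Existing tradeoffs between regret and queue length are rates for particular classes of stationary markets. We give one policy that nearly attains the best tradeoff of every market and every traffic pattern. Let $\Reg^*(B)$ be the regret of a clairvoyant who knows the curves and the entire future and keeps at most $B$ agents waiting. On a fixed graph with concave revenue curves, our policy keeps $O(B\log T/\delta)$ agents waiting and has regret at most $(1+\delta)\Reg^*(B)+\tilde O((\sqrt T+B)/\delta)$. Neither the factor $\log T$ nor the term $\sqrt T$ can be removed. Without concavity, the bound holds with $T^{2/3}$ in place of $\sqrt T$. The result rests on a deterministic inequality that holds on every sample path of every network with finitely many activities, and for that inequality the factor $\log T/\delta$ is optimal. As one special case, we obtain regret $\tilde O(T^{1-\gamma})$ with maximum queue length $T^{\gamma/2}$ on the full range $\gamma\le1/2$, which answers a question of Yang, Varma and Ying \cite{YVY}.
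\end{abstract}

\section{Introduction}

In a two-sided queue, a platform quotes prices to customers and servers of several types. Agents who accept wait until they are paired along a link of a bipartite compatibility graph. Waiting agents are a buffer against mismatches between demand and supply. With a large buffer the platform can hold its prices near their most profitable values, and with a small one it must keep distorting them. The same tension appears in ride-hailing, assembly systems and payment networks.

Varma et al.\ \cite{VBMW} quantified this tension for known smooth curves and stationary arrivals. Queues of length $q$ cost about $1/q^2$ of profit per unit time, relative to a fluid benchmark. Yang and Ying \cite{YY} introduced the learning problem. Yang, Varma and Ying \cite{YVY} then obtained regret $\tilde O(T^{1-\gamma})$, average queue length $\tilde O(T^{\gamma/2})$ and maximum queue length $T^\gamma$ for $\gamma\le1/6$. They asked where between $\sqrt T$ and $T^{5/6}$ the best regret lies.

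The $1/q^2$ law, however, describes one class of markets. The tradeoff changes with the shape of the revenue curves \cite{QV}. It also changes when traffic is bursty or periodic, and when different parts of the graph are congested at different times. A platform that does not know its curves is unlikely to know which law it faces. We therefore ask a stronger question: \emph{can one policy achieve the best tradeoff of whatever market it is placed in?}

We show that it can, if its queues may be longer by a logarithmic factor. Our benchmark is a clairvoyant with a limit on the number of waiting agents. Our regret is at most $1+\delta$ times the clairvoyant's regret, plus the cost of learning the curves. The factor $1+\delta$ multiplies the \emph{regret}. This matters because the regret is often a vanishing fraction of the profit, so a constant-factor approximation of the profit would say nothing about it.

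Our policy charges each admission and each match an opportunity cost with two parts. The first is a reference price, which is updated so as to minimize the platform's own losses. The second is a correction that depends on the queues. To compute it, we write the queue vector as a combination of admissions and matches, and charge an exponential cost on each of these \emph{activities}. The correction for every activity then changes by only a small fraction of itself when the clairvoyant's queues are subtracted from ours. So the policy can steer toward the clairvoyant's state without knowing that state.

\subsection{Related Work}

For stationary systems, square-root and logarithmic tradeoffs between delay and performance go back to Berry and Gallager \cite{BG} and Neely \cite{Neely06}, who used exponential Lyapunov functions. Related results on pricing appear in \cite{KR,VBMW,QV}. Adding a queue correction to a learned multiplier is an idea of Huang, Liu and Hao \cite{HLH}. For arbitrary sample paths, Neely's universal scheduling \cite{Neely10} competes with a $w$-slot lookahead policy at an additive cost of order $Tw/q$. This cost does not shrink when the market is easy, so it does not recover the $1/q^2$ law.

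Exponential prices are also classical in competitive analysis \cite{AAP}. Alon, Azar and Gutner \cite{AAG} studied competitive ratios for the rejected value in admission control. The closest model to our sample-path model is the bundle trading problem of Azar et al.\ \cite{ABLV}. They obtain a logarithmic approximation of the profit of an offline trader who has the same capacity and pays slightly more to suppliers. We enlarge the capacity instead, and obtain a $1+\delta$ approximation of the regret. Maran, Restelli and Stradi \cite{MRS} study market making under inventory constraints and ask which guarantees survive adversarial valuations. Theorem~\ref{thm:path} gives one such guarantee when rewards are observed.

On the learning side, $\sqrt T$ regret is known for pricing a fixed inventory under smoothness and strong concavity \cite{MW}, and Chen, Hong and Liu \cite{CHL} learn threshold pricing policies for a service queue. Our price search adapts the interval elimination of Agarwal et al.\ \cite{AFHKR}; see \cite{SW} for a related search with regular demand. The new issue here is that the opportunity cost changes from slot to slot. We also use Myerson's virtual values \cite{Myerson}, the virtual matches of Nazari and Stolyar \cite{NS}, and Sellke's algorithm for chasing convex functions \cite{Sellke}.

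\section{Problem Formulation}\label{sec:model}

We use the model of \cite{YY,YVY}, extended to arbitrary traffic. The market is a bipartite graph with customer types $\mathcal I$, server types $\mathcal J$ and links $\mathcal E$. Let $n=|\mathcal I|+|\mathcal J|$. A visiting customer of type $i$ joins with probability $\lambda$ if charged $F_i(\lambda)$. A visiting server of type $j$ joins with probability $\lambda$ if paid $G_j(\lambda)$. We treat both sides alike by using signed prices $P_i=F_i$ and $P_j=-G_j$. For a type $v$, let $D_v=P_v^{-1}$ and $R_v(\lambda)=\lambda P_v(\lambda)$, and let $\bar R_v$ be the least concave majorant of $R_v$.

\begin{assumption}\label{as:lip}
Each $P_v:[0,1]\to[-1,1]$ is strictly decreasing, and $P_v$ and $D_v$ are $L$-Lipschitz, where $L\ge1$. The platform knows $L$ and the extreme prices $P_v(0)$ and $P_v(1)$.
\end{assumption}

\begin{assumption}\label{as:conc}
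Each $R_v$ is concave.
\end{assumption}

These are the first two assumptions of \cite{YVY}, after scaling prices. We always assume the first. The second only improves the cost of learning. Put $Y=1+L$, so that $R_v$ and $\bar R_v$ are $Y$-Lipschitz.

There are $T\ge2$ slots. The \emph{traffic} is an arbitrary fixed array $\xi_v(t)\in\{0,1\}$, unknown to the platform. Type $v$ has a visitor in slot $t$ when $\xi_v(t)=1$. The model of \cite{YVY} is the case $\xi\equiv1$. Each visitor has an independent quantile $U$, uniform on $(0,1]$, and joins at price $p$ if $U\le D_v(p)$. In each slot the platform first posts all its prices. It then sees which types had a visitor and who joined, and it matches any compatible waiting pairs that it chooses. Payments are made on joining, agents leave only by being matched, and the queues start empty.

\textbf{Objectives:} $\Profit$ is the expected sum of the signed prices paid. The \emph{backlog} is the largest total number of agents waiting at the end of a slot. All our backlog bounds hold surely, so they bound both the average and the maximum queue length.

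\textbf{Baseline:} Fix a partition of the horizon into at most $S\le T$ intervals, called epochs. The platform knows $S$ but not the partition. The fluid value of an epoch with $T_v$ visitors of type $v$ is
\begin{equation}\label{eq:fluid}
\max\Big\{\sum_vT_v\bar R_v(\lambda_v):\ T_v\lambda_v=\sum_{e\ni v}X_e,\ X_e\ge0,\ \lambda_v\in[0,1]\Big\}.
\end{equation}
Let $\Fluid$ be the sum of these values, and let $\Reg=\Fluid-\Profit$. For $S=1$, $\xi\equiv1$ and concave $R_v$, this is the regret of \cite{YVY}. Define
\[
g_v(u)=\max_p\,(p-u)D_v(p),\qquad \Delta_v(p,u)=g_v(u)-(p-u)D_v(p)\ge0 .
\]
Thus $\Delta_v(p,u)$ is the loss from posting $p$ when an admission costs $u$. By Lagrangian duality, the value of \eqref{eq:fluid} equals
\begin{equation}\label{eq:dual}
\min\Big\{\sum_vT_v\,g_v(y_v):\ y_i+y_j\le0\text{ for all }(i,j)\in\mathcal E\Big\}.
\end{equation}
There is a minimizer in $[-Y,Y]^n$. Indeed, clipping preserves the constraints, and $g_v$ is nonincreasing and vanishes on $[Y,\infty)$.

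\textbf{The best tradeoff of an instance:} The \emph{virtual value} of a visitor of type $v$ is $r=\bar R_v'(U)$. It satisfies
\begin{equation}\label{eq:virtual}
\E\big[r\,\mathbf 1\{U\le\lambda\}\big]=\bar R_v(\lambda)\ge R_v(\lambda),\qquad \E(r-u)^+=g_v(u).
\end{equation}
A \emph{clairvoyant} sees the traffic and all virtual values in advance. It chooses admissions and matches to maximize the total virtual value admitted, subject to backlog at most $B$. Let $\OPT(B)$ be its expected total, and let
\[
\Reg^*(B)=\Fluid-\OPT(B).
\]
By \eqref{eq:virtual}, every pricing policy with backlog at most $B$ has $\Reg\ge\Reg^*(B)$, even if it knows the curves and the traffic.

\textbf{General networks:} We also study the following deterministic \emph{offer model}. Let $\mathcal A\subset\mathbb Z^n$ be a set of $m$ \emph{activities} that spans $\mathbb R^n$, and let $Y\ge1$. At most $N$ offers $(a_k,r_k)\in\mathcal A\times[-Y,Y]$ arrive one at a time. After seeing offer $k$, a policy chooses $x_k\in\{0,1\}$. It earns $r_kx_k$, and its state becomes $Q_k=Q_{k-1}+a_kx_k$, where $Q_0=0$. The state may have negative entries. The hindsight optimum with limit $b$ is
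\[
W(b)=\max\Big\{\sum_kr_kx_k^*:\ x_k^*\in[0,1],\ \Big\|\sum_{l\le k}a_lx_l^*\Big\|_1\le b\text{ for all }k\Big\}.
\]
Let $d=\max_{a\in\mathcal A}\|a\|_1$. Let $\kappa$ be the largest absolute entry among the inverses of all invertible $n\times n$ matrices with columns in $\mathcal A$. Note that $\kappa d\ge1$.

A two-sided market has admission activities $\mathbf e_v$ and matching activities $-\mathbf e_i-\mathbf e_j$. They form a totally unimodular matrix, so $\kappa=1$, $d\le2$ and $m=n+|\mathcal E|$. Other choices of $\mathcal A$ describe multiway matching, assembly, and transfers of vehicles or funds.

\textbf{Notation:} For a sequence $y=(y_1,y_2,\dots)$ in $\mathbb R^n$ we set $y_0=0$ and $\TV(y)=\sum_k\|y_k-y_{k-1}\|_\infty$. The symbol $O$ hides absolute constants unless stated otherwise. The symbol $\tilde O$ also hides logarithms and the dependence on the graph and on $L$.

\section{Main Results}\label{sec:results}

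Given $B$ and $\delta\in(0,1]$, the policy of Section~\ref{sec:alg} satisfies the following bounds. They hold for every traffic and for all curves obeying Assumptions~\ref{as:lip} and~\ref{as:conc}. For a fixed graph, fixed $L$ and $S=1$,
\begin{equation}\label{eq:headline}
\text{backlog}=O\Big(\frac{B\log T}{\delta}\Big),\qquad
\Reg\le(1+\delta)\,\Reg^*(B)+\tilde O\Big(\frac{\sqrt T+B}{\delta}\Big).
\end{equation}
Without concavity, $\sqrt T/\delta$ becomes $T^{2/3}$. In the offer model there are no curves to learn. There, for a fixed network, a deterministic policy achieves on \emph{every} sequence
\begin{equation}\label{eq:headpath}
\|Q_k\|_1=O\Big(\frac{b\log N}{\delta}\Big),\qquad
W(b)-\sum_kr_kx_k\le\delta\,\big(W(b')-W(b)\big)+2,
\end{equation}
where $b'=O(b\log N/\delta^2)$. In words, the policy falls short of the hindsight optimum by only a $\delta$ fraction of what that optimum would gain from a larger buffer. The formal statements are Theorems~\ref{thm:path} and~\ref{thm:main} in Appendix~\ref{app:formal}.

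\textbf{Optimality:} The next theorem shows that the loss in queue length and the cost of learning are both necessary. It covers randomized policies and is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold for all large $N$ and $T$. In (b) and (c), $S=1$, and the markets have one link and satisfy Assumptions~\ref{as:lip} and~\ref{as:conc} with $L=16$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $\mathcal A=\{+1,-1\}$, $Y=1$ and $N^{-1/8}\le\delta\le1/8$, and let $b\le N^{1/4}$ be a positive integer. If a policy always keeps $|Q_k|\le cb\ln N/\delta$, then on some sequence
\[
W(b)-\E\sum_kr_kx_k\ge\delta\big(W(\infty)-W(b)\big)+cN^{3/4}.
\]
\item Let $\ln^3T\le B\le T^{1/4}$. There is a market in which every policy with backlog at most $cB\ln T$, even one that knows the curves, has $\Reg\ge\frac98\Reg^*(B)+T^{3/4}$ for some traffic.
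\item There are two markets with smooth curves and $\xi\equiv1$ such that every policy with backlog at most $q$ has $\Reg\ge c\sqrt T-q$ in one of them.
\end{enumerate}
\end{theorem}

\textbf{Comparison with \cite{YVY}:} By \eqref{eq:headline}, any offline schedule gives an online learning guarantee. In the setting of \cite{YVY}, a simple schedule shows $\Reg^*(B)=\tilde O(T/B^2)$ for $B\le\sqrt T$ (Corollary~\ref{cor:rates}). Hence
\[
\Reg=\tilde O(T^{1-\gamma})\quad\text{with backlog at most }T^{\gamma/2},\qquad\text{for all }\gamma\in(0,1/2].
\]
This extends the range $\gamma\le1/6$ and lowers the maximum queue length from $T^\gamma$ to $T^{\gamma/2}$. It needs no balanced initial prices, no quadratic growth, and no positive flow on every link. The exponent matches the lower bound in \cite[Lemma~1]{YVY}, and Theorem~\ref{thm:lower}(c) shows that the range ends at $\gamma=1/2$. The same policy handles rougher curves and long bursts of traffic, without being told about either.

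\textbf{Scaling with the number of types:} The backlog is $O(nm(B+n)\delta^{-1}\log(LnT))$, and the learning term is linear in $n$ up to logarithms. We do not claim that the polynomial factor in the backlog is optimal.

\section{Algorithm}\label{sec:alg}

We describe the policy first for the offer model and then for the market. Given $b\ge1$, $\delta$, $N$ and a radius $\rho\ge Y$, set
\begin{equation}\label{eq:par}
\theta=\frac{\delta}{32(n+1)},\quad s=\frac{2\kappa(2b+d)}{\theta},\quad q=d\,m\,s\ln(16d\rho N^2),\quad M=\frac{2q}{\theta}.
\end{equation}
Note that $M\ge q\ge\max\{b,d\}$ and $s\ge1$.

\subsection{The Activity Potential}
Define
\begin{equation}\label{eq:Psi}
\Psi(Q)=\min\Big\{\frac sN\sum_{a\in\mathcal A}\big(\cosh(f_a/s)-1\big):\ f\in\mathbb R^{\mathcal A},\ \sum_af_aa=Q\Big\}.
\end{equation}
Write $\partial_a\Psi=\ip{\nabla\Psi}{a}$. At offer $k$ the policy holds a reference price vector $y_k\in[-\rho,\rho]^n$. It computes
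\begin{equation}\label{eq:thr}
c_k=\ip{y_k}{a_k},\qquad\psi_k=\partial_{a_k}\Psi(Q_{k-1}),\qquad\pi_k^\pm=c_k+(1\pm\theta)\psi_k .
\end{equation}
The ideal correction would be the derivative of $\Psi$ at the difference between our state and the clairvoyant's. We will show that, up to an error $1/N$, the corresponding threshold lies between $\pi_k^-$ and $\pi_k^+$.

\subsection{The Reference Price}\label{sec:ref}
We use the following result of Sellke \cite[Theorem~1.1]{Sellke}. Fix a norm on $\mathbb R^n$, and let convex functions $\tilde h_1,\tilde h_2,\dots:\mathbb R^n\to[0,\infty)$ be revealed one at a time. There is a deterministic algorithm that starts at $\tilde y_0=0$ and chooses $\tilde y_k$ after seeing $\tilde h_k$, such that $\sum_k(\tilde h_k(\tilde y_k)+\|\tilde y_k-\tilde y_{k-1}\|)$ is at most $n+1$ times its minimum over all sequences starting at $0$.

After each offer our policy forms a nonnegative convex function $h_k$, specified below. It gives Sellke's algorithm, run with the norm $M\|\cdot\|_\infty$, the function
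\[
\tilde h_k=h_k+M\operatorname{dist}_\infty(\cdot,[-\rho,\rho]^n).
\]
The next reference price $y_{k+1}$ is $\tilde y_k$ clipped to $[-\rho,\rho]^n$, and $y_1=0$.

\textbf{Policy for the offer model:} Let
\[
\ell_k(u)=(r_k-u)^+-(r_k-u)x_k
\]
be the loss of the decision $x_k$ when the activity costs $u$. It is nonnegative, convex and $1$-Lipschitz. The policy takes $\rho=NY$ and uses
\begin{equation}\label{eq:rule}
x_k=\mathbf 1\{r_k\ge\pi_k^+\},\qquad h_k(y)=\ell_k(\ip y{a_k}).
\end{equation}

\subsection{Price Search}\label{sec:search}
In the market, virtual values are not observed. Each type $v$ therefore has a subroutine that turns an opportunity cost $u$ into a price.

Let $p^0<\dots<p^K$ be equally spaced from $P_v(1)$ to $P_v(0)$. Let $\hat D(p)$ be the fraction of past visitors of this type quoted $p$ who joined, or $0$ if there were none. If there were $N_p$ such visitors, the confidence width is
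\[
w(p)=\min\{1,\sqrt{\chi/N_p}\},\qquad\chi=2\ln(2nT).
\]
If $u>Y$, return $p^K$. If $u<-Y$, return $p^0$. Otherwise put $\hat\phi(j)=(p^j-u)\hat D(p^j)$ and use one of two rules.

\textbf{General curves.} Take $K=\lceil T^{1/3}\rceil$. Return the $p^j$ that maximizes $\hat\phi(j)+2Yw(p^j)$.

\textbf{Concave curves.} Take $K=T$ and $\sigma=\sqrt{S/T}$. Say that $j'$ \emph{beats} $j$ if
\[
\hat\phi(j')-\hat\phi(j)>2Y\big(w(p^j)+w(p^{j'})\big)+\sigma .
\]
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item Let $j_-$ be the largest index beaten by a larger index, or $-1$ if there is none. Let $j_+$ be the smallest index beaten by a smaller index, or $K+1$ if there is none.
\item The \emph{step} is the largest power of two with at least three multiples in the open interval $(j_-,j_+)$, or $1$ if there is no such power. The \emph{candidates} are the multiples of the step in this interval.
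\item Return the price of the candidate with the largest width, or $p^K$ if there is no candidate.
\end{enumerate}

\subsection{Randomized Two-Threshold Policy}\label{sec:policy}
For the market we take $b=B+n$, $\rho=Y$ and $N=T(n+(B+1)|\mathcal E|)$. The policy keeps a virtual state $Q_k$ and treats each slot as a list of offers. The list has one admission offer $(\mathbf e_v,r)$ for each visitor, followed by $B+1$ matching offers $(-\mathbf e_i-\mathbf e_j,0)$ for each link.

\textbf{Pricing algorithm:} At the start of a slot, do the following for each type $v$.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item Compute $\pi^\pm$ for the activity $\mathbf e_v$ by \eqref{eq:thr}, using the state and the reference price at the start of the slot.
\item Let $p^+$ and $p^-$ be the prices that the search returns for $\pi^+$ and $\pi^-$. Post one of the two, chosen by a fair coin.
\item If the type has a visitor, let $x_k$ indicate whether the visitor joins. With the estimates from the start of the slot, put
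\[
\hat\Lambda_k(u)=(p^+-u)\hat D(p^+)-(p^--u)\hat D(p^-),\qquad h_k(y)=\tfrac12|\hat\Lambda_k(y_v)|.
\]
\end{enumerate}
The admission offers of a slot share one reference price. The sum of their functions $h_k$ is passed to the rule of Section~\ref{sec:ref} as a single function.

\textbf{Matching algorithm:} The matching offers are decided one at a time by \eqref{eq:rule}. An accepted offer is a \emph{virtual match}. The $l$th virtual match involving type $v$ is assigned the $l$th agent of type $v$ to join. The match is carried out as soon as both of its agents have joined. There are $\sum_vQ_{k,v}^+$ unassigned agents, and at most $\sum_vQ_{k,v}^-$ agents whose partner has not yet joined. So at the end of each slot,
\begin{equation}\label{eq:phys}
\text{the number of waiting agents is at most }\|Q_k\|_1 .
\end{equation}

\textbf{Why two prices are used:} The platform learns a curve only near the prices that it posts. It therefore cannot evaluate its loss at the reference price, which may be far away. The affine function $\hat\Lambda_k$ involves only the two prices that it is sampling. We will show that $h_k$ is, up to estimation error, a lower bound on the true loss everywhere, and that it is still large enough to pay for the uncertainty between $\pi^-$ and $\pi^+$.

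\appendix

\section{Formal Statements of Theoretical Results}\label{app:formal}

\subsection{Theoretical Bounds}

\begin{theorem}[Every sample path]\label{thm:path}
Let $b\ge1$ and $\delta\in(0,1]$. Take the parameters \eqref{eq:par} with $\rho=NY$, and let $b'=6q/\theta$. On every sequence of at most $N$ offers, the policy \eqref{eq:rule} satisfies
\begin{align*}
\max_k\|Q_k\|_1&\le q=O\big(nmd\kappa\,(b+d)\,\delta^{-1}\log(2dNY)\big),\\
W(b)-\sum_kr_kx_k&\le\delta\big(W(b')-W(b)\big)+2 .
\end{align*}
\end{theorem}

\begin{theorem}[Every market]\label{thm:main}
Let Assumption~\ref{as:lip} hold, let $B\le nT$ be a positive integer, and let $\delta\in(0,1]$. For every traffic, the policy of Section~\ref{sec:policy} has backlog at most
\[
q=O\big(nm(B+n)\,\delta^{-1}\log(LnT)\big).
\]
For every partition into at most $S$ epochs, it satisfies
\[
\Reg\le(1+\delta)\,\Reg^*(B)+O(\Gamma+SnLq).
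\]
Here $\Gamma=L^2nT^{2/3}\sqrt{\log(nT)}$ with the search for general curves. If Assumption~\ref{as:conc} holds, the search for concave curves gives $\Gamma=L^6n\,\delta^{-1}\sqrt{ST}\log^3(nT)$.
\end{theorem}

\begin{corollary}\label{cor:rates}
Let Assumptions~\ref{as:lip} and~\ref{as:conc} hold and let $S=1$. Fix the graph and constants $C_0\ge1$, $\beta\in(0,1]$ and $H\in[1/2,1)$. Suppose that each $R_v'$ is $\beta$-H\"older with constant $C_0$, and that \eqref{eq:fluid} has a solution with all $\lambda_v^*\in(0,1)$. Suppose also that $\bar\xi_v=T_v/T\ge1/C_0$ and
\[
\Big|\sum_{t\in I}\big(\xi_v(t)-\bar\xi_v\big)\Big|\le C_0|I|^H\quad\text{for every type $v$ and interval $I$.}
\]
Put $\zeta=(1+\beta)(1-H)/H$. Then $\Reg^*(B)\le\tilde O(TB^{-\zeta})$ for $1\le B\le\sqrt T$. For every $1\le\bar q\le\sqrt T$, a policy that does not know $\beta$, $H$ or $C_0$ has backlog at most $\bar q$ and
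\[
\Reg\le\tilde O\big(\sqrt T+T\bar q^{-\zeta}\big).
\]
\end{corollary}

The setting of \cite{YVY} has $\beta=1$ and $H=1/2$, so $\zeta=2$.

\subsection{Discussion}
Our benchmark has a hard limit on its backlog. We do not prove an instance-by-instance comparison with policies that limit only their average queue length. Theorem~\ref{thm:lower}(b) uses varying traffic, and we do not determine whether the logarithm is needed when $\xi\equiv1$. Theorem~\ref{thm:main} assumes that the curves are fixed over time. Theorem~\ref{thm:path} makes no such assumption, but it requires the rewards to be observed. Finally, each offer requires solving the convex program \eqref{eq:Psi} and taking one step of Sellke's algorithm. We have not optimized this computation.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use two facts. First, let $\nu_1,\dots,\nu_K$ be a nonnegative martingale with $\nu_1$ deterministic. Let $Q^0,\dots,Q^K$ be adapted, with $|Q^j|\le q$. Summation by parts gives
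\begin{equation}\label{eq:mart}
\E\sum_{j=1}^K\nu_j(Q^j-Q^{j-1})=\E\big[\nu_KQ^K-\nu_1Q^0\big]\le2q\nu_1 .
\end{equation}
Second, for $l$ independent uniform variables, the probability that $\sup_\lambda|\#\{U\le\lambda\}-l\lambda|$ exceeds $z$ is at most $2e^{-2z^2/l}$ \cite{Massart}. Fix $\tau$. By a union bound, with probability at least $1-1/(nT)$, for every type, every interval of at most $2\tau$ slots and every $\lambda$,
\begin{equation}\label{eq:dkw}
\big|\#\{\text{visitors with }U\le\lambda\}-\lambda\,\#\{\text{visitors}\}\big|\le2\sqrt{\tau\ln(2nT)} .
\end{equation}

\subsection{Part (a)}
Let $K=\lfloor\ln N/(256\delta^2)\rfloor$ and $\nu_1=N^{-1/8}$. If $\nu_j\le1/2$, let $\nu_{j+1}=(1\pm4\delta)\nu_j$ with a fair random sign. Otherwise let $\nu_{j+1}=\nu_j$. This is a martingale with values in $(0,1)$. For $j\le K$ we have $\E\nu_j^2\le\nu_1^2(1+16\delta^2)^K\le\nu_1N^{-1/16}$. Hence $\E[\nu_j\mathbf 1\{\nu_j>1/2\}]\le\nu_1/4$ for large $N$.

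A \emph{phase} has $K$ stages. Stage $j$ consists of $b$ offers $(+1,\nu_j)$ and $b$ offers $(-1,-\nu_j)$. Let $Q^j$ be the state after stage $j$. The expected rewards in one phase are as follows.
\begin{itemize}[leftmargin=*]
\item A policy with $|Q_k|\le q$ earns at most $2q\nu_1$, by \eqref{eq:mart}.
\item The contribution to $W(\infty)=\sum_kr_k^+$ is $bK\nu_1$.
\item In hindsight, hold $Q^j=b$ when $j<K$ and $\nu_{j+1}<\nu_j$, and hold $Q^j=0$ otherwise. This earns $b\sum_{j<K}\E(\nu_j-\nu_{j+1})^+\ge\frac32\delta b(K-1)\nu_1$.
\end{itemize}
Suppose $q\le\delta bK/16$, which holds if $c$ is small. For large $N$, each phase then adds at least $\delta bK\nu_1/4$ to the expectation of $W(b)-\sum_kr_kx_k-\delta W(\infty)$. Use $\lfloor N/(2bK)\rfloor\ge N/(4bK)$ independent phases. The expectation is at least $\delta\nu_1N/16\ge N^{3/4}/16$. Some sequence achieves this value, and the claim follows because $W(b)\ge0$. \qed

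\subsection{Part (b)}
\textbf{Curves.} Let $K=\lfloor\frac18\log_4T\rfloor$, and let $\nu_j=4^{j-K-1}$ for $1\le j\le K$. Define a nonincreasing function $\varphi$ by $\varphi(\lambda)=(1-\lambda)/2$ on $[0,1/2]$, and $\varphi=\nu_j$ on $I_j=(1-\frac j{2K},1-\frac{j-1}{2K}]$. Let $\lambda_j$ be the midpoint of $I_j$. Take
\[
F(\lambda)=\frac14+\frac1\lambda\int_0^\lambda\varphi,\qquad G(\lambda)=\frac\lambda8 .
\]
Then $1/16\le-F'\le1$ almost everywhere, and both assumptions hold.

Subtract $1/4$ from each customer's virtual value and add $1/4$ to each server's. This leaves $\Fluid$ unchanged, and it changes the value of a schedule by at most a quarter of its backlog. The shifted values are $\varphi(U)$ for customers and $(1-U)/4$ for servers. Both are nonnegative.

\textbf{Traffic.} Let $B_0=\lfloor B/4\rfloor$ and $\tau=8KB_0$. Stage $j$ has $\tau$ slots. Each slot has a customer, and $\tau\lambda_j$ evenly spaced slots have a server. A phase starts with stage $1$. After a stage $j<K$ it continues to the next stage with probability $1/4$. Call its last stage $j^*$. The phase closes with $B_0$ slots containing only a server, and is padded with empty slots to length $K\tau+B_0$. We use as many independent phases as fit, which is at least $T/(18K^2B_0)$. The sequence $\nu_j\mathbf 1\{j\le j^*\}$ is a martingale, and $\E\nu_{j^*}\ge\frac34K\nu_1$.

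Let $\nu$ equal $\nu_j$ during stage $j$ and $0$ in the closing slots. Put
\[
V=\sum_{\text{customers}}(\varphi(U)-\nu)^++\sum_{\text{servers}}\Big(\frac{1-U}4+\nu\Big).
\]
Let $Q^j$ be the number of waiting customers minus the number of waiting servers after stage $j$. Any schedule has shifted value at most
\begin{equation}\label{eq:V}
V+\sum_{\text{stages}}\nu_j(Q^j-Q^{j-1}).
\end{equation}
Equality holds if all servers are admitted and, in stage $j$, the customers admitted are those with quantile up to a threshold in $I_j$. We compare three expected values with $\E V$.
\begin{itemize}[leftmargin=*]
\item By \eqref{eq:mart} and \eqref{eq:V}, a policy with backlog at most $q$ exceeds $\E V$ by at most $2q\nu_1$ per phase.
\item $\Fluid$ is at most the expected shifted value of all visitors. In stage $j$ this exceeds the mean contribution to $V$ by $\tau\int_{\lambda_j}^1\varphi\le\frac{10}3B_0\nu_j$. So the excess is at most $\frac{10}3B_0K\nu_1$ per phase.
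\item The clairvoyant can admit all servers, the $\tau\lambda_j$ customers of smallest quantile in stage $j$, and the next $B_0$ in stage $j^*$. The right side of \eqref{eq:dkw} is $o(B_0)$. On that event the threshold lies in $I_j$ and the backlog is at most $B$. Otherwise the clairvoyant admits nobody, which costs $O(1)$ in expectation. So it exceeds $\E V$ by at least $\frac34B_0K\nu_1$ per phase, less $O(1)$ in total.
\end{itemize}
Now $\Reg-\frac98\Reg^*(B)=\frac98\OPT(B)-\Profit-\frac18\Fluid$. The terms $\E V$ cancel, and each phase contributes at least $\nu_1(B_0K/3-2q)$ in expectation. If $c$ is small then $q\le B_0K/12$, and the total is at least $T\nu_1/(108K)-O(q+B)$. Since $\nu_1\ge T^{-1/8}$, this exceeds $T^{3/4}$ for large $T$. Some fixed traffic achieves the average. \qed

\subsection{Part (c)}
We use the uninformative-price argument of \cite{BR}. Let $G(\lambda)=\lambda$. Let the demand at price $p\in[0,1]$ be
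\[
D_\alpha(p)=1-p+\alpha\,p(1-p)(p-\tfrac34),\qquad\alpha\in\{0,T^{-1/4}\}.
\]
For large $T$ both assumptions hold, and the customer revenue curve has second derivative at most $-1$. The fluid profit $pD_\alpha(p)-D_\alpha(p)^2$ has derivative $3\alpha/64$ at $p=3/4$, and its second derivative is bounded. So the optimal prices $p_\alpha$ satisfy $p_0=3/4$ and $|p_\alpha-p_0|=\Omega(\alpha)$. The multipliers in \eqref{eq:dual} are $y^*$ and $-y^*$ with $|y^*|\le1$. By \eqref{eq:dual} and strong concavity,
\begin{equation}\label{eq:quad}
\Reg_\alpha+q\ \ge\ \E_\alpha\sum_t\Delta(p(t),y^*)\ \ge\ \Omega(1)\,\E_\alpha\sum_t(p(t)-p_\alpha)^2,
\end{equation}
where $p(t)$ is the customer price in slot $t$.

Now let $\alpha=T^{-1/4}$. The Kullback--Leibler divergence between the responses to $p$ in the two markets is at most $(D_0-D_\alpha)^2/(D_\alpha(1-D_\alpha))\le\alpha^2(p-p_0)^2$. Suppose $\Reg_0+q\le c'\sqrt T$ for a small constant $c'$. By the chain rule and \eqref{eq:quad}, the divergence between the two histories is $O(c')$.

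Consider the event that $|p(t)-p_0|\le|p_\alpha-p_0|/2$ in at least half of the slots. By Markov's inequality it has probability at least $3/4$ in the first market. By Pinsker's inequality it has probability at least $1/2$ in the second. Then \eqref{eq:quad} gives $\Reg_\alpha+q=\Omega(\alpha^2T)=\Omega(\sqrt T)$. \qed

\section{Proof of Theorem~\ref{thm:path}}\label{app:path}

Let $N'\le N$ be the number of offers. For any sequences $y$ and $Z$ in $\mathbb R^n$,
\begin{equation}\label{eq:parts}
\Big|\sum_k\ip{y_k}{Z_k-Z_{k-1}}\Big|=\Big|\sum_k\ip{y_k-y_{k-1}}{Z_{N'}-Z_{k-1}}\Big|\le2\,\TV(y)\max_k\|Z_k\|_1 .
\end{equation}
The main property of the potential is the following. It is proved in Appendix~\ref{app:stab}.

\begin{lemma}\label{lem:stab}
The function $\Psi$ is nonnegative and differentiable, and $\Psi(0)=0$. If $\|Q'-Q\|_1\le2b+d$, then for every $a\in\mathcal A$,
\[
|\partial_a\Psi(Q')-\partial_a\Psi(Q)|\le\theta\,|\partial_a\Psi(Q)|+1/N .
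\]
\end{lemma}

\subsection{Bounding the Queues and the Gap to the Clairvoyant}
We state the next lemma for general decisions, because Theorem~\ref{thm:main} uses it too.

\begin{lemma}\label{lem:compare}
Let $y_k\in[-\rho,\rho]^n$ be arbitrary. Define $\pi_k^\pm$ by \eqref{eq:thr}, where $\psi_k$ may be evaluated at any point within $\ell_1$-distance $b$ of $Q_{k-1}$. Let $x_k\in\{0,1\}$ be any decisions such that $x_k=0$ whenever both $\pi_k^+$ and $\pi_k^-$ exceed $Y$. Then $\|Q_k\|_1\le q$ for all $k$, and
\begin{equation}\label{eq:compare}
W(b)-\sum_kr_kx_k\le\sum_k\big(\ell_k(\pi_k^+)+\ell_k(\pi_k^-)\big)+4q\,\TV(y)+1 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose $x_k=1$. Since $|c_k|\le d\rho$, we have $\psi_k\le2(Y+d\rho)\le4d\rho$. The mean value theorem and Lemma~\ref{lem:stab} give
\[
\Psi(Q_k)-\Psi(Q_{k-1})\le\psi_k+\theta|\psi_k|+1/N\le7d\rho .
\]
So $\Psi(Q_k)\le7d\rho N$ for all $k$. The minimizer $f$ in \eqref{eq:Psi} then has $\cosh(f_a/s)\le8d\rho N^2$, and so $|f_a|\le s\ln(16d\rho N^2)$. Hence $\|Q_k\|_1\le d\sum_a|f_a|\le q$.

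Let $x^*$ attain $W(b)$, with states $Q_k^*$. Put $z_k=x_k-x_k^*\in[-1,1]$ and $Z_k=Q_k-Q_k^*$. The segment from $Z_{k-1}$ to $Z_k$ lies within distance $2b+d$ of the point where $\psi_k$ was evaluated. By the mean value theorem and Lemma~\ref{lem:stab}, there is a $u_k$ between $\pi_k^-$ and $\pi_k^+$ such that
\[
\Psi(Z_k)-\Psi(Z_{k-1})\le(u_k-c_k)z_k+1/N .
\]
Since $\ell_k$ is convex and nonnegative,
\[
(u_k-r_k)z_k=(r_k-u_k)x_k^*-(r_k-u_k)x_k\le\ell_k(u_k)\le\ell_k(\pi_k^+)+\ell_k(\pi_k^-).
\]
Combining the two displays gives
\[
r_k(x_k^*-x_k)+\Psi(Z_k)-\Psi(Z_{k-1})\le\ell_k(\pi_k^+)+\ell_k(\pi_k^-)-\ip{y_k}{Z_k-Z_{k-1}}+1/N .
\]
Sum over $k$. Use $\Psi\ge0=\Psi(Z_0)$, and apply \eqref{eq:parts} with $\|Z_k\|_1\le q+b\le2q$.
\end{proof}

\subsection{Bounding the Cost of the Reference Price}

\begin{lemma}\label{lem:chase}
Suppose that each function passed to the rule of Section~\ref{sec:ref} is nonnegative, convex and $M$-Lipschitz in $\|\cdot\|_\infty$. Then for every sequence $y^\circ$ in $[-\rho,\rho]^n$,
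\[
\sum_kh_k(y_k)+M\,\TV(y)\le2(n+1)\Big(\sum_kh_k(y_k^\circ)+M\,\TV(y^\circ)\Big).
\]
\end{lemma}

\begin{proof}
Clipping is $1$-Lipschitz, and it moves a point by its distance to the box. Therefore
\[
h_k(y_k)\le h_k(y_{k+1})+M\|\tilde y_k-\tilde y_{k-1}\|_\infty\le\tilde h_k(\tilde y_k)+M\|\tilde y_k-\tilde y_{k-1}\|_\infty,
\]
and $\TV(y)\le\TV(\tilde y)$. So the left side is at most twice the cost of Sellke's algorithm. Now apply his theorem, noting that $\tilde h_k=h_k$ on the box. The theorem holds for every sequence of functions, so it does not matter that $h_k$ depends on earlier reference prices.
\end{proof}

\subsection{Completing the Proof}
The policy \eqref{eq:rule} meets the conditions of both lemmas. This gives the bound on the state. Write $A=\sum_kr_kx_k$. The rule \eqref{eq:rule} gives $\ell_k(\pi_k^+)=0$. Since $\pi_k^-=\frac{1-\theta}{1+\theta}\pi_k^++\frac{2\theta}{1+\theta}c_k$, convexity yields
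\begin{equation}\label{eq:exact}
\ell_k(\pi_k^+)+\ell_k(\pi_k^-)\le2\theta\,\ell_k(c_k)=2\theta\,h_k(y_k).
\end{equation}
Also $4q=2\theta M$. By Lemmas~\ref{lem:compare} and~\ref{lem:chase}, for every $y^\circ$ in the box,
\begin{equation}\label{eq:self}
W(b)-A\le\frac\delta8\Big(\sum_kh_k(y_k^\circ)+M\,\TV(y^\circ)\Big)+1 .
\end{equation}
By linear programming duality, with the convention $y^\circ_{N'+1}=0$,
\[
W(b')=\min_{y^\circ}\ \sum_{k=1}^{N'}\big(r_k-\ip{y_k^\circ}{a_k}\big)^++b'\sum_{k=1}^{N'}\|y_k^\circ-y_{k+1}^\circ\|_\infty .
\]
Here $y_k^\circ-y_{k+1}^\circ$ is the multiplier of the constraint on the $k$th state. Take a minimizer. Its last sum is at most $W(b')/b'\le NY$, so $y^\circ$ lies in the box. Moreover, $\TV(y^\circ)$ is at most twice that sum. By \eqref{eq:parts} and $2(M+2q)\le b'$,
\[
\sum_kh_k(y_k^\circ)+M\,\TV(y^\circ)\le\sum_k\big(r_k-\ip{y_k^\circ}{a_k}\big)^+-A+(M+2q)\TV(y^\circ)\le W(b')-A .
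\]
Substituting this into \eqref{eq:self} gives $(1-\delta/8)(W(b)-A)\le\frac\delta8(W(b')-W(b))+1$. The theorem follows because $W(b')\ge W(b)$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Reduction to the Offer Model}
Consider the offer sequence of Section~\ref{sec:policy}, with virtual values as the rewards of the admission offers. The admissions of one slot move the state by at most $n\le b$. If both thresholds exceed $Y$, the posted price is $P_v(0)$ and nobody joins. So Lemma~\ref{lem:compare} applies on every sample path. With \eqref{eq:phys}, this proves the backlog bound.

A schedule with backlog at most $B$ makes at most $B+1$ matches on a link in one slot. It never holds more than $B+n$ agents during a slot. Hence $\OPT(B)\le\E W(b)$.

Let offer $k$ be an admission offer of type $v$, with posted price $p_k$ and $\lambda=D_v(p_k)$. Put $\iota_k=\bar R_v(\lambda)-R_v(\lambda)\ge0$. Condition on $p_k$ and on the history before the slot. By \eqref{eq:virtual}, the mean of $r_kx_k$ is the expected payment plus $\iota_k$, and the mean of $\ell_k(u)$ is $\Delta_v(p_k,u)-\iota_k$. Let
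\[
\bar\Delta_k(u)=\tfrac12\big(\Delta_v(p_k^+,u)+\Delta_v(p_k^-,u)\big).
\]
Take expectations in \eqref{eq:compare}. Each $\iota_k$ appears on the right with net coefficient $-1$ and can be dropped. Using \eqref{eq:exact} for the matching offers, we get
\begin{equation}\label{eq:start}
\Reg-\Reg^*(B)\le\E\Big[\sum_{\text{adm}}\big(\bar\Delta_k(\pi_k^+)+\bar\Delta_k(\pi_k^-)\big)+2\theta\sum_{\text{match}}h_k(y_k)+4q\,\TV(y)\Big]+1 .
\end{equation}

\subsection{Bounding the Loss at the Two Thresholds}
For an admission offer, define the affine function
\[
\Lambda_k(u)=\Delta_v(p_k^-,u)-\Delta_v(p_k^+,u)=(p_k^+-u)D_v(p_k^+)-(p_k^--u)D_v(p_k^-).
\]
Let $\alpha_k^\pm=\Delta_v(p_k^\pm,\pi_k^\pm)$ be the errors of the price search. Define the learning error
\[
\varepsilon_k=\alpha_k^++\alpha_k^-+\max_{|u|\le Y}|\hat\Lambda_k(u)-\Lambda_k(u)| .
\]
Let $\omega$ be $\psi_k$ times the slope of $\Lambda_k$, so that $\Lambda_k(\pi_k^\pm)=\Lambda_k(c_k)+(1\pm\theta)\omega$. Then
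\[
\bar\Delta_k(\pi_k^+)+\bar\Delta_k(\pi_k^-)=\alpha_k^++\alpha_k^-+\tfrac12\big(\Lambda_k(\pi_k^+)-\Lambda_k(\pi_k^-)\big)=\alpha_k^++\alpha_k^-+\theta\omega .
\]
Since $\Lambda_k(\pi_k^-)\le\alpha_k^-$ and $|c_k|\le Y$,
\[
(1-\theta)\omega\le\alpha_k^-+|\Lambda_k(c_k)|\le\varepsilon_k+2h_k(y_k).
\]
Therefore
\begin{equation}\label{eq:up}
\bar\Delta_k(\pi_k^+)+\bar\Delta_k(\pi_k^-)\le4\theta\,h_k(y_k)+2\varepsilon_k .
\end{equation}
In the other direction, $\frac12|\Lambda_k|\le\bar\Delta_k$ because $\Delta_v\ge0$. So
\begin{equation}\label{eq:low}
h_k(y)\le\bar\Delta_k(y_v)+\varepsilon_k\qquad\text{for all }y\in[-Y,Y]^n .
\end{equation}

\subsection{Comparing with the Fluid Prices}
Let $y_k^*\in[-Y,Y]^n$ be a minimizer of \eqref{eq:dual} for the epoch containing offer $k$, the same throughout the epoch. This sequence is deterministic, it is constant within each slot, and $\TV(y^*)\le2SY$. Define the total loss at the fluid prices by
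\[
\mathcal L=\sum_{\text{adm}}\Delta_v(p_k,y_{k,v}^*)+\sum_{\text{match}}\ell_k(\ip{y_k^*}{a_k})\ \ge0 .
\]
For a matching offer, $\ip{y_k^*}{a_k}\ge0$, so its term equals $\ip{y_k^*}{a_k}x_k$. By \eqref{eq:dual} and \eqref{eq:parts},
\begin{equation}\label{eq:L}
\E\mathcal L=\Reg+\E\sum_k\ip{y_k^*}{Q_k-Q_{k-1}}\le\Reg+4SYq .
\end{equation}
Similarly, the clairvoyant's total is at most $\sum_k(r_k-\ip{y_k^*}{a_k})^++4SYb$. Hence $\Reg^*(B)\ge-4SYb$.

The sum of the admission functions of a slot is $n$-Lipschitz, and $n\le M$. So Lemma~\ref{lem:chase} applies with $y^\circ=y^*$. Combining it with \eqref{eq:start}, \eqref{eq:up} and \eqref{eq:low} gives
\begin{align}
\Reg-\Reg^*(B)&\le4\theta\,\E\Big[\sum_kh_k(y_k)+M\,\TV(y)\Big]+2\,\E\sum_{\text{adm}}\varepsilon_k+1\nonumber\\
&\le\frac\delta4\,\E\mathcal L+3\,\E\sum_{\text{adm}}\varepsilon_k+\frac\delta2SYM+1 .\label{eq:almost}
\end{align}

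\subsection{Bounding the Regret Caused by Learning}
The next lemma is proved in Appendix~\ref{app:learn}.

\begin{lemma}\label{lem:learn}
In both cases of Theorem~\ref{thm:main}, $\ 3\,\E\sum_{\mathrm{adm}}\varepsilon_k\le\frac\delta4\,\E\mathcal L+O(\Gamma)$.
\end{lemma}

We have $\delta M=64(n+1)q$. So \eqref{eq:L}, \eqref{eq:almost} and Lemma~\ref{lem:learn} give
\[
(1-\delta/2)\,\Reg\le\Reg^*(B)+O(\Gamma+SnLq).
\]
Finally, $1\le(1-\delta/2)^{-1}\le1+\delta$. If $\Reg^*(B)$ is negative, replacing the factor $(1-\delta/2)^{-1}$ by $1+\delta$ costs at most $4SYb$, which the last term absorbs. \qed

\section{Proof of Lemma~\ref{lem:stab}}\label{app:stab}

The objective in \eqref{eq:Psi} is strictly convex and coercive, so it has a unique minimizer $f(Q)$. The function $\Psi$ is finite, convex and nonnegative, with $\Psi(0)=0$. Its subgradients at $Q$ are the Lagrange multipliers of the constraint. These are the vectors $\mu$ with $\ip\mu a=N^{-1}\sinh(f_a(Q)/s)$ for all $a$. Since $\mathcal A$ spans $\mathbb R^n$, there is only one. So $\Psi$ is differentiable, and
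\begin{equation}\label{eq:grad}
\partial_a\Psi(Q)=N^{-1}\sinh(f_a(Q)/s).
\end{equation}

We claim that
\begin{equation}\label{eq:prox}
\|f(Q')-f(Q)\|_\infty\le\kappa\|Q'-Q\|_1 .
\end{equation}
The argument is the one used to bound weighted least-squares solutions uniformly over the weights \cite{Todd}. Let $\mu=\nabla\Psi(Q')-\nabla\Psi(Q)$. By \eqref{eq:grad}, $f_a(Q')-f_a(Q)$ has the same sign as $\ip\mu a$. So $f(Q')-f(Q)$ belongs to the polyhedron
\[
\mathcal P=\Big\{z\in\mathbb R^{\mathcal A}:\ \sum_az_aa=Q'-Q,\text{ and each $z_a$ is zero or has the sign of }\ip\mu a\Big\}.
\]
On $\mathcal P$ we have $\sum_a|z_a||\ip\mu a|=\ip\mu{Q'-Q}$, and $z_a=0$ whenever $\ip\mu a=0$. So $\mathcal P$ is bounded and is the convex hull of its vertices. The support of a vertex is a linearly independent set of activities, which extends to a basis contained in $\mathcal A$. By the definition of $\kappa$, each coordinate of the vertex has absolute value at most $\kappa\|Q'-Q\|_1$. This proves \eqref{eq:prox}.

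Now let $\|Q'-Q\|_1\le2b+d$, and put $t=f_a(Q)/s$ and $t'=f_a(Q')/s$. By \eqref{eq:prox} and \eqref{eq:par}, $|t'-t|\le\theta/2$. Hence
\[
|\sinh t'-\sinh t|\le\tfrac\theta2e^{\theta/2}\cosh t\le\theta\,(|\sinh t|+1).
\]
Divide by $N$ and use \eqref{eq:grad}. \qed

\section{Proof of Lemma~\ref{lem:learn}}\label{app:learn}

\subsection{The Event of Concentration}
Let $\mathcal C$ be the event that $|\hat D(p)-D_v(p)|\le w(p)$ for all types, grid prices and slots. Successive responses of one type to one price are independent and identically distributed. Hoeffding's inequality and a union bound therefore give
\[
\mathbb P(\mathcal C^c)\le2n(K+1)Te^{-2\chi}\le\frac1{nT}.
\]
If $|u|>Y$, the search returns an exactly optimal price, because $R_v$ is $Y$-Lipschitz. It follows that $\varepsilon_k=O(L)$ always. So $\mathcal C^c$ contributes $O(L)$ to $\E\sum\varepsilon_k$, and at most $1$ to $\E\sum w(p_k)$.

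For $|u|\le Y$, let $\phi(j)=(p^j-u)D_v(p^j)$, and let $j^*$ be a maximizer over the grid. We will use the following facts.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item On $\mathcal C$, $|\hat\phi(j)-\phi(j)|\le2Yw(p^j)$. The last term of $\varepsilon_k$ is at most $2Y(w(p_k^+)+w(p_k^-))$.
\item The function $(p-u)D_v(p)$ is $(1+2YL)$-Lipschitz in $p$. So $g_v(u)-\phi(j^*)=O(L^2/K)$.
\item Because the coin is fair, $\E[w(p_k^+)+w(p_k^-)]=2\,\E w(p_k)$.
\item The widths at any $l$ visits quoted the same price sum to at most $3\sqrt{\chi l}$.
\end{enumerate}

\subsection{General Curves}
On $\mathcal C$, the returned index $j$ satisfies $\phi(j^*)-\phi(j)\le4Yw(p^j)$. By (iv) and the Cauchy--Schwarz inequality, $\sum w(p_k)\le3n\sqrt{\chi(K+1)T}$. With (i)--(iii),
\[
\E\sum\varepsilon_k=O\big(Ln\sqrt{\chi KT}+L^2nT/K\big)=O(\Gamma).
\]

\subsection{Concave Curves: Accuracy of the Search}
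Work on $\mathcal C$. If $j'$ beats $j$, then $\phi(j')>\phi(j)+\sigma$. The function $\phi$ is concave in the rate $D_v(p^j)$, and hence quasi-concave in $j$. So an index beaten by a larger index lies below $j^*$, and an index beaten by a smaller index lies above $j^*$. Thus $j_-<j^*<j_+$.

Call $[j_-,j_+]$ the \emph{bracket}, and let $2^i$ be the step. Six consecutive multiples of $2^i$ include three multiples of $2^{i+1}$. So there are at most five candidates, and
\begin{equation}\label{eq:bracket}
j_+-j_-\le6\cdot2^i .
\end{equation}

Let $p$ be the returned price. No candidate is beaten, and $p$ has the largest width among them. So the values of $\phi$ at the candidates differ by at most $8Yw(p)+\sigma$. If there are fewer than three candidates, the step is $1$ and $j^*$ is a candidate. Otherwise take three consecutive candidates $j_1<j_2<j_3$. Suppose $j^*\ge j_2$; the other case is symmetric and uses $j_3$. Concavity in the rate, Assumption~\ref{as:lip} and \eqref{eq:bracket} give
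\[
\phi(j^*)-\phi(j_2)\le|\phi(j_2)-\phi(j_1)|\,\frac{D_v(p^{j_2})-D_v(p^{j^*})}{D_v(p^{j_1})-D_v(p^{j_2})}\le6L^2\big(8Yw(p)+\sigma\big).
\]
In all cases, (ii) and $\sigma\ge1/K$ give $\Delta_v(p,u)=O(L^3)(w(p)+\sigma)$. With (i) and (iii),
\begin{equation}\label{eq:eps}
\E\sum\varepsilon_k\le O(L^3)\Big(\E\sum w(p_k)+nT\sigma\Big).
\end{equation}

\subsection{Concave Curves: Counting the Prices Used}
Fix a type $v$ and a number $y$, and let $\mathcal D(j)=\Delta_v(p^j,y)$. We claim that on $\mathcal C$, for every $z\ge0$,
\begin{equation}\label{eq:count}
\#\{j:\ p^j\text{ is ever returned and }\mathcal D(j)\le z\}\le26(1+\log_2T)(1+z/\sigma).
\end{equation}
This holds however the opportunity costs vary over time.

Extend $p^j$ linearly to real $j\in[0,K]$. The function $\mathcal D$ is nonnegative and convex in the rate. So $\{\mathcal D\le z\}$ is an interval $I_z$, and the total variation of $\mathcal D$ on $I_z$ is at most $2z$.

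For each index $j\in I_z$ returned by a call with $|u|\le Y$, fix one such call. Group these indices by the step $2^i$ of that call and by the residue of $j/2^i$ modulo $12$. There are at most $12(1+\log_2T)$ groups. By \eqref{eq:bracket}, the brackets within a group are disjoint. Each meets $I_z$, so all but at most two lie inside $I_z$.

Consider a bracket inside $I_z$. Both of its endpoints are grid indices that have been beaten, so $\phi(j^*)>\max\{\phi(j_-),\phi(j_+)\}+\sigma$. The sum $\phi+\mathcal D$ is affine in the rate. Hence $\mathcal D(j^*)$ lies more than $\sigma$ below the chord of $\mathcal D$ over the bracket, taken in the rate. So $\mathcal D$ varies by more than $\sigma$ on the bracket. Each group therefore has at most $2+2z/\sigma$ members. Adding the two extreme prices proves \eqref{eq:count}.

Order the returned indices by increasing $\mathcal D$. By \eqref{eq:count}, the $l$th has $\mathcal D(j)+\sigma\ge\sigma l/(26(1+\log_2T))$. Therefore
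\begin{equation}\label{eq:harm}
\sum_{j\text{ returned}}\frac1{\mathcal D(j)+\sigma}=O\Big(\frac{\log^2T}\sigma\Big).
\end{equation}

Now fix a type and an epoch, and let $y$ be the fluid price of that type in that epoch. Let $l_j$ be the number of its visitors quoted $p^j$ in the epoch. For every $\eta>0$,
\[
3\sqrt{\chi l_j}\le\eta\,l_j(\mathcal D(j)+\sigma)+\frac{9\chi}{4\eta(\mathcal D(j)+\sigma)} .
\]
Sum over the returned indices, the epochs and the types. By (iv) and \eqref{eq:harm}, on $\mathcal C$,
\[
\sum w(p_k)\le\eta\,(\mathcal L+nT\sigma)+O\Big(\frac{nS\chi\log^2T}{\eta\sigma}\Big).
\]
Note that $T\sigma=S/\sigma=\sqrt{ST}$. Substitute this bound into \eqref{eq:eps}, and take $\eta$ to be a small constant times $\delta/L^3$. This proves the lemma. \qed

\section{Proof of Corollary~\ref{cor:rates}}

In this proof, constants may depend on the graph, $L$ and $C_0$. Let $(\lambda^*,X)$ solve \eqref{eq:fluid} and let $y^*$ solve \eqref{eq:dual}. Then $y_v^*=R_v'(\lambda_v^*)$, and $y_i^*+y_j^*=0$ whenever $X_{ij}>0$.

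Fix a positive integer $\tau\le T$. Split the horizon into windows whose lengths lie in $[\tau,2\tau)$. Put
\[
\Xi=2C_0\tau^H+2\sqrt{\tau\ln(2nT)} .
\]
Suppose that \eqref{eq:dkw} holds. Then in any interval $I$ inside a window, the number of type $v$ visitors with $U\le\lambda$ is within $\Xi$ of $\lambda\bar\xi_v|I|$.

In a window of length $\tau'$, the clairvoyant spreads $N_e=\lfloor(\tau'X_e/T-\Xi)^+\rfloor$ virtual matches evenly on each link $e$. It admits the $\sum_{e\ni v}N_e$ visitors of type $v$ with the smallest quantiles. This number is at most the number with $U\le\lambda_v^*$, and falls short of it by $O(\Xi)$. The omitted visitors with $U\le\lambda_v^*$ have quantiles within $O(\Xi/\tau)$ of $\lambda_v^*$. The virtual state is $O(\Xi)$ throughout the window and is zero at its end. By the argument for \eqref{eq:phys}, the backlog is $O(\Xi)$.

Every admitted agent is matched on a link with $y_i^*+y_j^*=0$. So the total virtual value equals the sum of $r-y_v^*$ over the admitted agents. In each window, this falls short of the sum of $(r-y_v^*)^+$ over all visitors by $O(\Xi(\Xi/\tau)^\beta)$. Over the whole horizon, the latter sum has mean $\Fluid$. If \eqref{eq:dkw} fails, the clairvoyant admits nobody, at expected cost $O(1)$. So for a constant $C$,
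\[
\Reg^*(C\Xi)\le O\big(T(\Xi/\tau)^{1+\beta}+1\big).
\]
Take the largest $\tau$ with $C\Xi\le B$. It is of order $B^{1/H}$ up to logarithms, and it is at most $T$ because $B\le\sqrt T$. This gives $\Reg^*(B)\le\tilde O(TB^{-\zeta})$. If no such $\tau$ exists, then $B$ is polylogarithmic and the bound holds by admitting nobody.

For the last claim, apply Theorem~\ref{thm:main} with $\delta=1$ and the largest $B$ for which $q\le\bar q$. This $B$ is of order $\bar q/\log T$. If no such $B$ exists, then $\bar q=O(\log T)$, and admitting nobody again suffices. \qed

\end{document}
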